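# Batch reinforcement learning from a single trajectory without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider batch reinforcement learning in discounted MDPs from one trajectory of a fixed Markov policy. Finite-sample bounds for general function sets normally require this trajectory to mix. We show that concentrability makes mixing unnecessary when the learned policy is started from states of the trajectory. The main tool is an inequality that propagates Bellman errors between empirical norms along the path. It does not even require ergodicity.

Let values lie in $[0,1]$, let $H$ be the effective horizon, and let the trajectory be stationary, of length $N$, with concentrability coefficient $C$. For finite, realizable and Bellman-complete function sets of log-size $\Lambda$, residual minimization has root-mean-square loss $O(H\sqrt{C\Lambda/N})$ over the visited states. This is the usual bound for independent samples, and we prove that it is minimax optimal for a single trajectory. A randomized variant achieves it at the last state, up to a factor $\sqrt{\Lambda+\log N}$. If the loss is averaged over the stationary distribution, mixing is needed, but it costs only an additive term that involves neither $C$ nor $H$. The results extend to Lipschitz problems with continuous actions.

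## 1 Introduction

A plant has been run for $N$ steps under a fixed controller, and we wish to compute a better controller from the log. Antos, Munos and Szepesvári [1] proved a finite-sample bound for this problem with continuous states and actions. Their analysis, like that of [2], rests on two conditions. *Concentrability* says that other policies do not put much more mass anywhere than the logging policy does. *Mixing* says that the one logged trajectory is representative of its own stationary distribution.

Mixing is a severe demand. Wear, seasons and operating regimes may change more slowly than the log is long. It is justified in [1] by a trajectory that repeats one state $N$ times and so reveals nothing about the others. This example, however, concerns states that the plant will never be in. An operator wants the new controller to work from where the plant actually is.

That goal is not obviously easier. The new controller may leave the logged path at once, and the probability that the old one imitates it for $H$ steps can be exponentially small in $H$. Concentrability describes an average over all trajectories, whereas we hold only one. Indeed, Haußmann, Çelikok and Kandemir [3] point out that the states of a single trajectory form an atomic measure, to which the usual change-of-measure argument does not apply. Their minimax rates for continuous actions obtain state coverage from restarts or from a minorization of the dynamics.

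The closest earlier result that we know is due to Lazaric, Ghavamzadeh and Munos [4]. They bound the error of pathwise LSTD at the visited states without mixing. This concerns evaluation of the logging policy itself, and their results for control assume mixing. For linear MDPs there are bounds that hold for any data, but they are expressed through the coverage that the data happen to achieve [5]. For tabular problems the mixing time has been moved to lower-order terms, where it is multiplied by the concentrability coefficient and the horizon [6]. Outside reinforcement learning, mixing can be dispensed with in linear system identification [7] and confined to a burn-in period in hypercontractive regression [8].

In this paper we show that concentrability on average already controls a single trajectory with high probability. The only requirement on the logging process is that it follows a fixed Markov policy. For finite function sets that are approximately realizable and Bellman-complete, this has three consequences.

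- Over the visited states, the bound known for independent samples [9, 10] holds with no dependence on mixing. A lower bound shows that it is optimal in the sample size, the horizon, the concentrability coefficient and the size of the function sets.
- For a stationary trajectory, a similar bound holds in expectation at the last state, which is where the new controller takes over.
- For the classical loss, averaged over the stationary distribution, the mixing time enters through one additive term. This term is optimal up to logarithms.

We also give mixing-free bounds over the visited states for an unweighted form of the algorithm of [1], and for a pessimistic algorithm that needs only one policy to be covered.

The proof bounds a Dirichlet form by a relative entropy. This idea goes back to Donsker and Varadhan [11] and to Guo, Papanicolaou and Varadhan [12], and it is used for random walks in stationary environments in [13]. To our knowledge, its combination with concentrability and Bellman's equation is new.

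## 2 Preliminaries

We mostly follow the notation of [1]. The state space $\mathcal X$ is a Borel space and the action space $\mathcal A$ is a Borel subset of a normed space. The transition kernel is $P$, the mean reward is $r$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $\nu f=\int f\,d\nu$ and $y_+=\max(y,0)$. Inequalities between measures hold setwise.

**Assumption A1 (MDP regularity)** The random rewards lie in $[0,1-\gamma]$. There is a deterministic stationary optimal policy $\pi^*$. Every action-value function $Q$ that we consider has a measurable greedy policy $\pi_Q$.

With this scaling all values lie in $[0,1]$. For rewards in $[0,1]$, the losses below should be multiplied by $H$.

A *Markov policy* is a sequence $\pi=(\pi_s)_{s\ge0}$ of kernels from $\mathcal X$ to $\mathcal A$. It is *stationary* if $\pi_s$ does not depend on $s$. Its value function is $V^\pi$ and its *loss* is
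$$\ell^\pi=V^*-V^\pi .$$
Its discounted state-action occupancy from an initial distribution $\nu$ is
$$d^\pi_\nu=(1-\gamma)\sum_{s\ge0}\gamma^s\,\mathbb P^\pi_\nu\big((X_s,A_s)\in\cdot\big).$$

Let $V_Q(x)=\max_aQ(x,a)$ and $(PV)(x,a)=\int V(y)P(dy|x,a)$. The Bellman operator is $TQ=r+\gamma PV_Q$. For a deterministic stationary $\pi$, let $(E^\pi Q)(x)=Q(x,\pi(x))$, $T^\pi Q=r+\gamma PE^\pi Q$ and $P^\pi V=E^\pi PV$.

## 3 Residual minimization on a single trajectory

The data are $X_0,A_0,R_0,\dots,X_{N-1},A_{N-1},R_{N-1},X_N$. We measure a policy $\pi$ in three ways: by its loss over the visited states,
$$\|\ell^\pi\|_N=\Big(\frac1N\sum_{t=1}^N\ell^\pi(X_t)^2\Big)^{1/2},$$
by its loss $\ell^\pi(X_N)$ at the last state, and by its average loss $\nu\ell^\pi$. In all three, $V^\pi$ is the true value in the true MDP, including rewards collected at states that the log never reached.

Let $\mathcal F$ and $\mathcal G$ be sets of functions on $\mathcal X\times\mathcal A$. For $V:\mathcal X\to[0,1]$ and $n\le N$, define
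$$\mathcal L_n(f;V)=\sum_{t<n}\big(f(X_t,A_t)-R_t-\gamma V(X_{t+1})\big)^2,\qquad B_n(Q;V)=\mathcal L_n(Q;V)-\min_{g\in\mathcal G}\mathcal L_n(g;V).$$
The modified Bellman-residual minimization of [2] (see also [9]) returns
$$\hat\pi=\pi_{\hat Q},\qquad \hat Q\in\operatorname*{argmin}_{Q\in\mathcal F}B_N(Q;V_Q).\tag{1}$$

For the last state we use a randomized variant with a threshold $\zeta$. Draw $n$ uniformly from $\{1,\dots,N\}$, keep only the last $n$ transitions, and renumber them from zero. On these data compute
$$\mathcal F_n=\{Q\in\mathcal F:\ B_j(Q;V_Q)\le\zeta\text{ for }j=1,\dots,n\}.\tag{2}$$
Return the greedy policy $\check\pi$ of a uniformly random element of $\mathcal F_n$, or any policy if $\mathcal F_n$ is empty.

Two further algorithms use a set $\Pi$ of deterministic stationary policies. The first is the fitted Q-iteration of [1] with the importance weights removed. Starting from $Q_0\in\mathcal F$, it computes
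$$\hat\pi_k\in\operatorname*{argmax}_{\pi\in\Pi}\sum_{t<N}Q_k(X_t,\pi(X_t)),\qquad Q_{k+1}\in\operatorname*{argmin}_{Q\in\mathcal F}\mathcal L_N(Q;E^{\hat\pi_k}Q_k).\tag{3}$$
The second is the pessimistic rule of [14], with the visited states as the initial distribution:
$$\bar\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \min\Big\{\sum_{t=1}^NQ(X_t,\pi(X_t)):\ Q\in\mathcal F,\ B_N(Q;E^\pi Q)\le\zeta\Big\}.\tag{4}$$
None of these algorithms needs to know the logging policy.

## 4 The main theoretical results

### 4.1 Outline of the analysis

The classical analysis has three steps. The Bellman residual is small on the data. By mixing, it is then small under the stationary distribution. By concentrability, the loss is then small. The first step needs only a martingale argument. We replace the other two by one inequality that leads from the residual on the data directly to the loss at the visited states.

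To see why this is possible, condition the trajectory on an event of probability $e^{-D}$. Let $\varphi_t$ be the resulting density of $X_t$ with respect to the stationary distribution. Conditioning changes the forward transitions by a total relative entropy of at most $D$, and the same holds for the backward transitions. Hence $\sqrt{\varphi_t(X_t)}$ changes little along a typical logged transition.

By concentrability, it also changes little along a typical transition of another policy. It can therefore be carried through Bellman's recursion as a weight. So error propagation survives conditioning on any event that is not too rare, and the event on which it fails must be rare.

### 4.2 Assumptions

#### 4.2.1 Assumptions on the training data

**Assumption A2 (Sample path)** The actions are drawn from a stationary Markov policy $\pi_b$, whose state transition kernel is denoted by $P_b$. A probability measure $\nu$ and a constant $C_0\ge1$ satisfy
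$$\nu P_b\le(1+1/N)\,\nu,\qquad \mathbb P(X_0\in\cdot)\le C_0\,\nu .$$
We write $\mu(dx,da)=\nu(dx)\pi_b(da|x)$.

In the *stationary case*, $\nu$ is invariant and $X_0\sim\nu$, so that $C_0=1$. The chain may be periodic or reducible.

A suitable $\nu$ exists for every chain and every initial distribution. The discounted occupancy of the logging policy,
$$\nu=\frac1{N+1}\sum_{t\ge0}\Big(\frac N{N+1}\Big)^t\,\mathbb P(X_t\in\cdot),$$
satisfies A2 with $C_0=N+1$. Our bounds depend on $C_0$ only through its logarithm.

#### 4.2.2 Assumptions on the MDP

Fix $C\ge1$ and a resolution $h\ge0$.

**Definition 4.1 (Covered policy).** *A deterministic Markov policy $\pi$ is* covered *if there is a Markov policy $\tilde\pi$ with $d_\nu^{\tilde\pi}\le C\mu$ such that every $\tilde\pi_s(\cdot|x)$ is supported within distance $h$ of $\pi_s(x)$.*

For $h=0$ this is the usual concentrability condition $d^\pi_\nu\le C\mu$. A positive $h$ serves for continuous actions, where a deterministic policy has no density.

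**Assumption A3 (Lipschitzness in the actions)** If $h>0$, then for all $x,a,a'$,
$$|r(x,a)-r(x,a')|+\sup_B|P(B|x,a)-P(B|x,a')|\le L\|a-a'\|.$$
If $h=0$, nothing is assumed and we put $L=0$.

#### 4.2.3 Assumptions on the function sets used by the algorithms

**Assumption A4 (Capacity)** The sets $\mathcal F$, $\mathcal G$ and $\Pi$ are finite. The functions in $\mathcal F$ and $\mathcal G$ take values in $[0,1]$. If $h>0$, those in $\mathcal F$ are $L$-Lipschitz in the action.

**Assumption A5 (Approximation power)** Some $Q^\circ\in\mathcal F$ satisfies $\|Q^\circ-TQ^\circ\|_\infty\le\varepsilon$. For every $Q\in\mathcal F$, some $g\in\mathcal G$ satisfies $\|g-TQ\|_\infty\le\varepsilon$.

Infinite sets are handled by nets. Suppose that a set contains $Q^*$, is closed under $T$, and has sup-norm covering numbers $O(\eta^{-p})$ at radius $\eta$. Taking $\mathcal F=\mathcal G$ to be a $1/N$-net gives $\varepsilon=2/N$ and $\log|\mathcal F|=O(p\log N)$.

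### 4.3 Results

All of our upper bounds follow from the next inequality.

**Theorem 4.2 (Error propagation along one trajectory).** *Let A2 hold, and let $\pi$ be a Markov policy with $d^\pi_\nu\le C\mu$. Let $e:\mathcal X\times\mathcal A\to[0,1]$ and $U_0,U_1,\ldots:\mathcal X\to[0,1]$ be fixed functions such that, for all $x$ and $s$,*
$$U_s(x)\le\int\big[e(x,a)+\gamma(PU_{s+1})(x,a)\big]\,\pi_s(da|x).\tag{5}$$
*Then, with probability at least $1-\delta$,*
$$\sum_{t=0}^NU_0(X_t)^2\le6\,CH^2\Big(\sum_{t=0}^{N-1}e(X_t,A_t)^2+\log\frac{4C_0}{\delta^2}\Big).$$

In the stationary case, let $\beta_k=\int\sup_B|P_b^k(x,B)-\nu(B)|\,\nu(dx)$ be the $\beta$-mixing coefficients. They appear only in part (iii) of our main result.

**Theorem 4.3.** *Let A1–A5 hold, and let $\pi^*$ and all $\pi_Q$ with $Q\in\mathcal F$ be covered. Put $\Lambda=\log(8C_0|\mathcal F||\mathcal G|/\delta)$.*

*(i) With probability at least $1-\delta$, the policy (1) satisfies*
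$$\|V^*-V^{\hat\pi}\|_N\le\Delta:=16H\sqrt{C\Big(\varepsilon^2+\frac\Lambda N\Big)}+6HLh .$$

*(ii) In the stationary case, put $\Lambda'=\log(8N^2|\mathcal F||\mathcal G|)$ and $\zeta=\frac32N\varepsilon^2+2\Lambda'$. The policy drawn from (2) satisfies*
$$\Big(\mathbb E\big[(V^*-V^{\check\pi})(X_N)^2\big]\Big)^{1/2}\le16H\sqrt{C\,(1+\log|\mathcal F|)\Big(\varepsilon^2+\frac{\Lambda'}N\Big)}+6HLh .$$

*(iii) In the stationary case, let $1\le k\le N$ satisfy $N\beta_k\le\delta$. With probability at least $1-3\delta$,*
$$\nu(V^*-V^{\hat\pi})\le2\Delta+\frac{2k\log(k|\mathcal F|/\delta)}N .$$

**Theorem 4.4 (Lower bounds).** *Let $\gamma\ge1/2$ and let $m\ge1$ be an integer. In each case below there are sets with $|\mathcal F|=2^m$ and $|\mathcal G|\le4^m$, and a family of finite MDPs satisfying the hypotheses of Theorem 4.3 in the stationary case with $\varepsilon=h=0$. The bounds hold for every algorithm that returns a Markov policy $\pi$, when the MDP is drawn uniformly from the family.*

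*(i) If $C\ge12$ and $N\ge mCH^2$, then $\mathbb E[\ell^\pi(X_t)^2]\ge c\,mCH^2/N$ for every $t\le N$. Here $c>0$ is universal.*

*(ii) If $\tau\ge1$ and $N\ge m\tau$, the family has $C=2$ and $\beta_k\le e^{-k/\tau}$, and $\mathbb E[\nu\ell^\pi]\ge m\tau/(16N)$.*

Algorithm (1) does not depend on $\delta$, so Theorem 4.3(i) can be integrated over $\delta$. In the setting of Theorem 4.4(i), the minimax value of $\mathbb E\|\ell^\pi\|_N^2$ is therefore $mCH^2/N$ up to universal constants. Likewise, the last term in Theorem 4.3(iii) is optimal up to logarithms.

**Corollary 4.5 (Continuous actions).** *Let $\mathcal A=[0,1]^d$ with the maximum norm. Let A1–A5 hold, including the Lipschitz conditions, with $\varepsilon^2\le\Lambda/N$. Suppose that $\pi_b$ has a density bounded below by $p_0>0$, and that the state marginal of $d^\pi_\nu$ is at most $C_{\mathcal X}\nu$ for every Markov policy $\pi$. Then, with probability at least $1-\delta$,*
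$$\|V^*-V^{\hat\pi}\|_N\le H\Big(23\sqrt{C_{\mathcal X}/p_0}+6L\Big)\Big(\frac\Lambda N\Big)^{1/(d+2)} .$$

The condition on the state marginals follows from the uniformly stochastic transitions of [1]. It also follows from their discounted-average concentrability with initial distribution $\nu$. The exponent $1/(d+2)$ is the minimax exponent found in [3] for Lipschitz problems. The exponent in [1], obtained under mixing and for other norms, is $1/(4(d+1))$.

**Theorem 4.6 (Other algorithms).** *Let A1–A4 hold.*

*(i) Suppose that every deterministic Markov policy is covered. Suppose that every $T^\pi Q$ with $Q\in\mathcal F$, $\pi\in\Pi$ is within $\varepsilon$ of $\mathcal F$ in sup norm, and that every $Q\in\mathcal F$ has a $\pi\in\Pi$ with $\|V_Q-E^\pi Q\|_\infty\le\varepsilon^2$. Put $\Lambda=\log(8C_0|\mathcal F|^2|\Pi|/\delta)$. For each $K\ge1$, with probability at least $1-\delta$, the iterates (3) satisfy*
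$$\|V^*-V^{\hat\pi_K}\|_N\le24KH\sqrt{CK\Big(\varepsilon^2+\frac\Lambda N\Big)}+12KHLh+3H\gamma^K .$$

*(ii) Suppose that every $T^\pi Q$ with $Q\in\mathcal F$, $\pi\in\Pi$ is within $\varepsilon$ of $\mathcal G$ in sup norm, and that every $\pi\in\Pi$ has a $Q_\pi\in\mathcal F$ with $\|Q_\pi-T^\pi Q_\pi\|_\infty\le\varepsilon$. Put $\Lambda=\log(8C_0|\mathcal F||\mathcal G||\Pi|/\delta)$ and $\zeta=\frac32N\varepsilon^2+2\Lambda$. For any one covered policy $\pi\in\Pi$, with probability at least $1-\delta$, the policy (4) satisfies*
$$\frac1N\sum_{t=1}^N(V^\pi-V^{\bar\pi})(X_t)\le9H\sqrt{C\Big(\varepsilon^2+\frac\Lambda N\Big)}+3HLh .$$

## 5 Discussion

Mixing has served two purposes in the analysis of batch reinforcement learning. It ensures that the log shows what the new policy will encounter, and that the log represents the states from which this policy will be started. Under concentrability, the first purpose needs no mixing. The second is a matter of estimating an average, and its cost is separate from that of the control problem.

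It matters that the logging policy is Markov. Consider one state, two actions, and a controller that picks an action uniformly once and repeats it forever. The process is stationary and covers both actions with $C=2$. Yet Theorem 4.2 fails for the policy that always plays action $1$, with $U_s\equiv1$ and $e=(1-\gamma)\mathbb I_{\{a=1\}}$.

Several questions remain. At the last state, our upper and lower bounds on the squared loss differ by a factor of order $\log(N|\mathcal F|)$, and we do not know which is right. The horizon dependence in Theorem 4.6(i) is probably not optimal. Finally, we measure capacity and approximation in the sup norm, which asks more of the function sets than the pseudo-dimension and the $L^2$ errors of [1].

## A Error propagation along one trajectory

Let $\mathbb P$ be the law of $(X_0,A_0,\dots,A_{N-1},X_N)$ and let $Z_t=(X_t,A_t,X_{t+1})$. On triples $z=(x,a,y)$ define
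$$\kappa(da,dy|x)=\pi_b(da|x)P(dy|x,a),\qquad\sigma(dz)=\nu(dx)\,\kappa(da,dy|x).$$
We write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$.

### A.1 An entropy bound

Let $\tilde{\mathbb P}$ be a law with a bounded density with respect to $\mathbb P$, and put $D=\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)$. Under $\tilde{\mathbb P}$, let $\varphi_t$ be the density of $X_t$ with respect to $\nu$, and let $q_t$ be the density of $Z_t$ with respect to $\sigma$.

By A2, $\mathbb P(X_t\in\cdot)\le C_0(1+1/N)^t\nu$. So these densities exist and are bounded, and all entropies below are finite. Fix bounded nonnegative versions and put $u_t=\sqrt{\varphi_t}$ and $v_t=\sqrt{q_t}$.

**Lemma A.1.** *Under A2,*
$$\sum_{t<N}\Big(\|v_t(z)-u_t(x)\|_\sigma^2+\|v_t(z)-u_{t+1}(y)\|_\sigma^2\Big)\le2D+\log C_0+1 .$$

*Proof.* Define
$$I_t^{\to}=\tilde{\mathbb E}\log\frac{q_t(Z_t)}{\varphi_t(X_t)},\qquad I_t^{\leftarrow}=\tilde{\mathbb E}\log\frac{q_t(Z_t)}{\varphi_{t+1}(X_{t+1})}.$$
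Let $D_0$ be the relative entropy of the law of $X_0$ under $\tilde{\mathbb P}$ with respect to its law under $\mathbb P$. Since $\mathbb P$ is Markov, the chain rule gives
$$D=D_0+\sum_{t<N}\tilde{\mathbb E}\,\mathrm{KL}\Big(\tilde{\mathbb P}\big((A_t,X_{t+1})\in\cdot\mid X_0,A_0,\dots,X_t\big)\,\Big\|\,\kappa(\cdot|X_t)\Big).$$
Conditioning on $X_t$ alone turns the $t$-th summand into $I_t^\to$. By convexity, this cannot increase it. Hence $\sum_tI_t^\to\le D-D_0$.

The differences $I^\leftarrow_t-I_t^\to$ telescope:
$$\sum_{t<N}I_t^\leftarrow=\sum_{t<N}I_t^\to+\nu(\varphi_0\log\varphi_0)-\nu(\varphi_N\log\varphi_N).$$
By A2, $\nu(\varphi_0\log\varphi_0)\le D_0+\log C_0$. By Jensen's inequality, $\nu(\varphi_N\log\varphi_N)\ge0$. Thus $\sum_tI_t^\leftarrow\le D+\log C_0$.

Now integrate the inequality $(\sqrt p-\sqrt{p'})^2\le p\log(p/p')-p+p'$ against $\sigma$. Both $q_t(z)$ and $\varphi_t(x)$ integrate to one. By A2, $\varphi_{t+1}(y)$ integrates to $(\nu P_b)\varphi_{t+1}\le1+1/N$. Therefore
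$$\|v_t-u_t(x)\|^2_\sigma\le I_t^\to,\qquad\|v_t-u_{t+1}(y)\|_\sigma^2\le I_t^\leftarrow+1/N .$$
Summing over $t$ proves the lemma. □

### A.2 Proof of Theorem 4.2

Take $\tilde{\mathbb P}$ as above. For $t<N$ define
$$\psi_t(z)=v_t(z)\,e(x,a)+2\,|v_t(z)-u_t(x)|+|v_t(z)-u_{t+1}(y)| .$$
Also put $\psi_N(z)=u_N(x)$ and $u_{N+1}=0$. Since $e$ and $U_{s+1}$ take values in $[0,1]$, for $t<N$ we have
$$u_t(x)\big[e(x,a)+\gamma U_{s+1}(y)\big]\le\psi_t(z)+\gamma\,u_{t+1}(y)\,U_{s+1}(y).$$
Multiplying (5) by $u_t(x)$ therefore gives
$$u_t(x)U_s(x)\le\iint\big[\psi_t(z)+\gamma\,u_{t+1}(y)U_{s+1}(y)\big]P(dy|x,a)\,\pi_s(da|x).$$
This also holds for $t=N$, because $U_s\le1$.

Let $Z'_0,Z'_1,\dots$ be the transitions of a run of $\pi$ from $x$. Iterating the last inequality and applying the Cauchy–Schwarz inequality, we get
$$\varphi_t(x)\,U_0(x)^2\le\Big(\mathbb E_x^\pi\sum_{s=0}^{N-t}\gamma^s\psi_{t+s}(Z_s')\Big)^2\le H\,\mathbb E^\pi_x\sum_{s=0}^{N-t}\gamma^s\psi_{t+s}(Z'_s)^2 .$$
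Sum over $t$ and integrate against $\nu$. For a fixed $s$, each index $t+s$ occurs at most once. Using $d_\nu^\pi\le C\mu$, we obtain
$$\tilde{\mathbb E}\sum_{t=0}^NU_0(X_t)^2\le H^2\iint\sum_{t=0}^N\psi_t(z)^2\,P(dy|x,a)\,d^\pi_\nu(dx,da)\le CH^2\sum_{t=0}^N\|\psi_t\|_\sigma^2 .$$

We have $\|v_te\|_\sigma^2=\tilde{\mathbb E}\,e(X_t,A_t)^2$ and $\|\psi_N\|_\sigma^2=1$. The inequality $(p_1+2p_2+p_3)^2\le6(p_1^2+p_2^2+p_3^2)$ and Lemma A.1 now give
$$\tilde{\mathbb E}\sum_{t=0}^NU_0(X_t)^2\le CH^2\Big(6\,\tilde{\mathbb E}\sum_{t<N}e(X_t,A_t)^2+12D+6\log C_0+7\Big).\tag{6}$$

Consider the bounded random variable
$$W=\frac1{12CH^2}\sum_{t=0}^NU_0(X_t)^2-\frac12\sum_{t<N}e(X_t,A_t)^2 .$$
Inequality (6) says that $\tilde{\mathbb E}W-D\le\frac12\log C_0+\frac7{12}$. Choose $d\tilde{\mathbb P}/d\mathbb P=\exp(W)/\mathbb E\exp(W)$. The left side then equals $\log\mathbb E\exp(W)$, so $\mathbb E\exp(W)\le2\sqrt{C_0}$. By Markov's inequality, $W\le\log(2\sqrt{C_0}/\delta)$ with probability at least $1-\delta$. This is the claim. □

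### A.3 Covered deterministic policies

**Lemma A.2.** *Let A2 and A3 hold. Let $e$ and $(U_s)$ take values in $[0,1]$ and satisfy (5) for a covered policy $\pi$. If $h>0$, let $e$ be $2L$-Lipschitz in the action. Then the conclusion of Theorem 4.2 holds with $U_0$ replaced by $(U_0-3HLh)_+$.*

*Proof.* For $h=0$ this is Theorem 4.2. For $h>0$, the function $e+\gamma PU_{s+1}$ is $3L$-Lipschitz in the action. So (5) holds for the policy $\tilde\pi$ of Definition 4.1, with $3Lh$ added on the right.

Subtract $3HLh=3Lh+\gamma\cdot3HLh$ from both sides and take positive parts. This shows that the functions $(U_s-3HLh)_+$ satisfy (5) for $\tilde\pi$, and Theorem 4.2 applies. □

When $h>0$, A3 makes $r+\gamma PV$ an $L$-Lipschitz function of the action for every $V:\mathcal X\to[0,1]$. By A4, every residual $|Q-r-\gamma PV|$ with $Q\in\mathcal F$ is then $2L$-Lipschitz. It also takes values in $[0,1]$.

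## B Controlling the residuals on the data

The argument of this section is standard. For $[0,1]$-valued $f$ and $V$, put
$$S_n(f;V)=\sum_{t<n}(f-r-\gamma PV)(X_t,A_t)^2 .$$

**Lemma B.1.** *Fix $f$, $V$ and $\Lambda>0$. With probability at least $1-2\exp(-\Lambda)$, for all $n\le N$,*
$$\tfrac12S_n(f;V)-\Lambda\le\mathcal L_n(f;V)-\mathcal L_n(r+\gamma PV;V)\le\tfrac32S_n(f;V)+\Lambda .\tag{7}$$

*Proof.* Let $b_t=(f-r-\gamma PV)(X_t,A_t)$ and $\xi_t=R_t+\gamma V(X_{t+1})-(r+\gamma PV)(X_t,A_t)$. The middle expression in (7) equals $\sum_{t<n}(b_t^2-2b_t\xi_t)$.

Given the past and $(X_t,A_t)$, the variable $\xi_t$ has mean zero and lies in an interval of length one. By Hoeffding's lemma, $\exp\sum_{t<n}(\pm2b_t\xi_t-b_t^2/2)$ is a supermartingale for each sign. The maximal inequality for nonnegative supermartingales gives the result. □

**Lemma B.2.** *Suppose that (7) holds for $V$ and all $f\in\mathcal G\cup\{Q\}$, and that $r+\gamma PV$ is within $\varepsilon$ of $\mathcal G$ in sup norm. Put $\zeta=\frac32N\varepsilon^2+2\Lambda$. Then for all $n\le N$:*

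*(a) if $\|Q-r-\gamma PV\|_\infty\le\varepsilon$, then $B_n(Q;V)\le\zeta$;*

*(b) if $B_n(Q;V)\le\zeta$, then $S_n(Q;V)\le4\zeta$.*

*Proof.* By (7), the quantity $\min_g\mathcal L_n(g;V)-\mathcal L_n(r+\gamma PV;V)$ lies between $-\Lambda$ and $\frac32N\varepsilon^2+\Lambda$. Applying (7) to $Q$ then gives
$$\tfrac12S_n(Q;V)-\zeta\le B_n(Q;V)\le\tfrac32S_n(Q;V)+2\Lambda .$$
Both claims follow. □

## C Proofs of the upper bounds

### C.1 Proof of Theorem 4.3

Fix $Q\in\mathcal F$ and put $e=|Q-TQ|$. Bellman's equations give
$$V_Q-V^{\pi_Q}=E^{\pi_Q}(Q-TQ)+\gamma P^{\pi_Q}(V_Q-V^{\pi_Q}),$$
$$V^*-V_Q\le E^{\pi^*}(Q^*-Q)=E^{\pi^*}(TQ-Q)+\gamma P^{\pi^*}(V^*-V_Q).$$
So the constant sequences $U^+=(V_Q-V^{\pi_Q})_+$ and $U^-=(V^*-V_Q)_+$ satisfy (5) for $\pi_Q$ and $\pi^*$, respectively. Moreover,
$$\tilde\ell_Q:=(\ell^{\pi_Q}-6HLh)_+\le(U^+-3HLh)_++(U^--3HLh)_+ .$$

Fix $1\le n\le N$. Assumption A2 remains true with $n$ in place of $N$. Apply Lemma A.2 to both sequences and every $Q$, each time at level $\delta/(4|\mathcal F|)$. The logarithmic term is then at most $2\Lambda$. Hence, with probability at least $1-\delta/2$,
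$$\sum_{t=0}^n\tilde\ell_Q(X_t)^2\le24CH^2\big(S_n(Q;V_Q)+2\Lambda\big)\quad\text{for all }Q\in\mathcal F.\tag{8}$$

With probability at least $1-\delta/2$, inequality (7) holds for all pairs $(f,V_Q)$ with $Q\in\mathcal F$ and $f\in\mathcal G\cup\{Q\}$. On this event, Lemma B.2(a) gives $B_j(Q^\circ;V_{Q^\circ})\le\zeta$ for all $j\le N$. If (8) holds too, Lemma B.2(b) gives
$$B_n(Q;V_Q)\le\zeta\quad\Longrightarrow\quad\sum_{t=0}^n\tilde\ell_Q(X_t)^2\le M:=240\,CH^2(N\varepsilon^2+\Lambda).\tag{9}$$

*Part (i).* Take $n=N$. Since $\hat Q$ is a minimizer, $B_N(\hat Q;V_{\hat Q})\le\zeta$. By (9), $\|\ell^{\hat\pi}\|_N\le\sqrt{M/N}+6HLh\le\Delta$.

*Part (ii).* Take $\delta=N^{-2}$, so that $\Lambda=\Lambda'$. By stationarity, the last $n$ transitions have the same law as the first $n$. Computing $\mathcal F_n$ from the first $n$ transitions, we therefore have
$$\mathbb E\big[(\ell^{\check\pi}(X_N)-6HLh)_+^2\big]\le\mathbb E\Big[\frac1N\sum_{n=1}^N\frac1{|\mathcal F_n|}\sum_{Q\in\mathcal F_n}\tilde\ell_Q(X_n)^2\Big],\tag{10}$$
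where an average over an empty set is read as one.

Outside an event of probability at most $1/N$, every $\mathcal F_n$ contains $Q^\circ$ and (9) holds for all $n$. On the good event we use the harmonic-sum argument for random guessing from a version space [15].

The sets $\mathcal F_n$ decrease with $n$. Let $n_Q$ be the last $n$ with $Q\in\mathcal F_n$, or zero if there is none. Order $\mathcal F$ by decreasing $n_Q$. If $Q$ is the $i$-th element, then $|\mathcal F_n|\ge i$ for all $1\le n\le n_Q$. By (9) with $n=n_Q$, this element contributes at most $M/i$ to the double sum in (10).

So (10) is at most $\big(M(1+\log|\mathcal F|)+1\big)/N$. Minkowski's inequality finishes the proof.

*Part (iii).* Let $Y_1,\dots,Y_n$ be independent with law $\nu$, and let $\ell$ take values in $[0,1]$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\big(n\,\nu\ell/2-\sum_i\ell(Y_i)\big)\le1$. So with probability at least $1-\delta/k$,
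$$n\,\nu\ell^{\pi_Q}\le2\sum_{i=1}^n\ell^{\pi_Q}(Y_i)+2\log(k|\mathcal F|/\delta)\quad\text{for all }Q\in\mathcal F .$$

Split $X_1,\dots,X_N$ into $k$ subsequences according to the index modulo $k$. A subsequence of length $n$ is within total variation distance $(n-1)\beta_k$ of an independent sample, as one sees by replacing its transitions one at a time (cf. [16]). Hence the displayed inequality holds for all $k$ subsequences with probability at least $1-\delta-N\beta_k\ge1-2\delta$. Add the $k$ inequalities for $Q=\hat Q$, divide by $N$, and use part (i). □

### C.2 Proof of Corollary 4.5

The bound is trivial if $\Lambda>N$. Otherwise put $h=(\Lambda/N)^{1/(d+2)}\le1$. Given a deterministic policy $\pi$, let $\tilde\pi_s(\cdot|x)$ be uniform on the actions within distance $h$ of $\pi_s(x)$. This set has volume at least $h^d$, so $\pi$ is covered with $C=C_{\mathcal X}/(p_0h^d)$. Substitute this into Theorem 4.3(i). □

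### C.3 Proof of Theorem 4.6

*Part (i).* Consider any fixed sequence $(Q_k,\hat\pi_k)_{k=0}^K$ in $\mathcal F\times\Pi$. Put
$$V_k=E^{\hat\pi_k}Q_k,\qquad w_k=V_{Q_k}-V_k,\qquad e_k=|Q_k-r-\gamma PV_{k-1}|,\qquad e=\tfrac12\max_{1\le k\le K}(e_k+w_k).$$
Let $D_k^+=E^{\hat\pi_k}(Q_k-Q^*)$ and $D_k^-=V^*-V_k$. Since $V_{k-1}-V^*\le D^+_{k-1}$, we have
$$D_k^+\le E^{\hat\pi_k}e_k+\gamma P^{\hat\pi_k}D_{k-1}^+,\qquad D_k^-\le w_k+E^{\pi^*}e_k+\gamma P^{\pi^*}D^-_{k-1}.$$
Define $U_s^\pm=\frac12(D^\pm_{K-s}-\gamma^{K-s})_+$ for $s<K$, and $U^\pm_s=0$ for $s\ge K$. Because $D_0^\pm\le1$, these sequences satisfy (5) with the function $e$. The policies are $(\hat\pi_K,\dots,\hat\pi_1,\hat\pi_1,\dots)$ and $\pi^*$, respectively.

The loss $\ell=\ell^{\hat\pi_K}$ satisfies $\ell=D_K^++D_K^-+\gamma P^{\hat\pi_K}\ell$. Iterating $K$ times gives
$$\ell\le2\sum_{j<K}(W_j^++W_j^-)+3H\gamma^K,\qquad W_j^\pm=(\gamma P^{\hat\pi_K})^jU_0^\pm .\tag{11}$$
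The sequence $W_j^\pm,\dots,W_1^\pm,U_0^\pm,U_1^\pm,\dots$ also satisfies (5). Its policy plays $\hat\pi_K$ for $j$ steps and then continues as above.

Apply Lemma A.2 to all $2K(|\mathcal F||\Pi|)^{K+1}$ sequences obtained in this way, with total failure probability $\delta/2$. The logarithmic term is at most $2(K+1)\Lambda\le4K\Lambda$. With probability at least $1-\delta/2$, inequality (7) also holds for all pairs $(f,E^\pi Q)$ with $f,Q\in\mathcal F$ and $\pi\in\Pi$.

Now take the sequence produced by (3). The regression step and (7) give $\sum_{t<N}e_k(X_t,A_t)^2\le3N\varepsilon^2+4\Lambda$. The policy step gives $\sum_{t<N}w_k(X_t)^2\le\sum_{t<N}w_k(X_t)\le N\varepsilon^2$. Thus $\sum_{t<N}e(X_t,A_t)^2\le2K(N\varepsilon^2+\Lambda)$, and
$$\|W_j^\pm\|_N\le6H\sqrt{CK(\varepsilon^2+\Lambda/N)}+3HLh .$$
Substituting into (11) proves the claim.

*Part (ii).* With probability at least $1-\delta/2$, Lemma B.2 applies to all pairs $(Q,E^{\pi'}Q)$ with $Q\in\mathcal F$ and $\pi'\in\Pi$. Then $Q_{\pi'}$ is feasible in (4) for each $\pi'$. By contraction, $\|E^{\pi'}Q_{\pi'}-V^{\pi'}\|_\infty\le H\varepsilon$.

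Let $Q$ attain the inner minimum in (4) for the covered policy $\pi$. By the definition of $\bar\pi$,
$$\frac1N\sum_{t=1}^N(V^\pi-V^{\bar\pi})(X_t)\le\|(V^\pi-E^\pi Q)_+\|_N+H\varepsilon .$$
For every fixed $Q$, the function $(V^\pi-E^\pi Q)_+$ satisfies (5) for $\pi$ with $e=|Q-T^\pi Q|$. Apply Lemma A.2 at level $\delta/(2|\mathcal F|)$ to each $Q$, and use Lemma B.2(b). The norm on the right is then at most $H\sqrt{60C(\varepsilon^2+\Lambda/N)}+3HLh$. Since $\sqrt{60}+1\le9$, the claim follows. □

## D Proof of Theorem 4.4

Both families are indexed by $\theta\in\{0,1\}^m$, and only the rewards depend on $\theta$. Let $T_\theta$ and $Q^*_\theta$ be the Bellman operator and the optimal action-value function of the MDP $\theta$. Take
$$\mathcal F=\{Q_\theta^*:\theta\in\{0,1\}^m\},\qquad\mathcal G=\{T_\theta Q:\theta\in\{0,1\}^m,\ Q\in\mathcal F\}.$$
Then A5 holds with $\varepsilon=0$ throughout the family.

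### D.1 Part (i)

*The MDP.* Put $n=2\lceil H/2\rceil\in[H,2H]$, $\alpha=4/C\le1/3$ and $p=n/(4N)$. The states are a hub $o$ and pairs $(i,j)$ with $1\le i\le m$ and $1\le j\le n$. We call $(i,n)$ the tip of leg $i$, and identify $(i,0)$ with $o$. The actions are $0$, $1$, *back* and *wait*.

- From the hub, every action leads to each $(i,1)$ with probability $p$, and otherwise stays at the hub. Note that $mp\le1$.
- From $(i,j)$ with $1\le j<n$, actions $0$ and $1$ increase $j$ by one, *back* decreases it by one, and *wait* leaves it unchanged.
- From the tip, *back* leads to $(i,n-1)$ with probability $1/n$. In all other cases the state stays at the tip.

The reward is $1-\gamma$ for action $\theta_i$ at the tip of leg $i$, and zero otherwise. Thus $V^*(i,j)=\gamma^{n-j}$.

The logging policy plays the four actions with probabilities $\alpha/2$, $\alpha/2$, $\alpha$ and $1-2\alpha$. Its state chain is reversible. The stationary weights are $\alpha/p$ at the hub, $n$ at each tip, and $1$ elsewhere. Since $N\ge mCH^2$, the hub carries at least half of the total weight. The total is therefore at most $2\alpha/p=32N/(Cn)$, and each state of weight one has $\nu$-mass at least $Cn/(32N)$.

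*Coverage.* Every greedy policy of a function in $\mathcal F$ plays $0$ or $1$ on the legs. Start such a policy from the stationary weights. After $s$ steps the weight of the hub has not increased, each tip has weight at most $n+s$, and every other state has weight at most one.

Since $(1-\gamma)\sum_s\gamma^s(n+s)\le2n$, the discounted state occupancy is at most $2\nu$. Every action has logging probability at least $\alpha/2$. Hence $d^\pi_\nu\le(4/\alpha)\mu=C\mu$.

*The tip is often unseen.* Fix $x=(i,j)$ with $n/4\le j\le n/2$. From $x$, the logging chain reaches the tip of leg $i$ before the hub with probability $j/n\le1/2$. Each step spent at the hub starts an excursion reaching this tip with probability $p/n=1/(4N)$. So the chain avoids the tip for $N$ steps with probability at least $1/4$.

By reversibility and the Markov property, given $X_t=x$, the whole trajectory avoids the tip with probability at least $1/16$. On that event, $\theta_i$ is uniform given the data and the returned policy.

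*The loss.* From $x$, no tip can be reached in fewer than $n-j$ steps, and no other tip in fewer than $n+j$ steps. The actions of a Markov policy do not depend on the rewards it receives. So at the times $n-j\le s<n+j$, its reward averaged over $\theta_i$ is at most $(1-\gamma)/2$. Its conditional expected loss at $x$ is therefore at least
$$\tfrac12\gamma^{n-j}(1-\gamma^{2j})\ge\tfrac12\cdot\tfrac1{16}\big(1-\exp(-1/2)\big)\ge\tfrac1{100}.$$
Here we used $1/4\le\gamma^H\le\exp(-1)$.

There are at least $mn/4$ such states $x$. By Jensen's inequality,
$$\mathbb E[\ell^\pi(X_t)^2]\ge\frac{mn}4\cdot\frac{Cn}{32N}\cdot\frac1{16}\cdot10^{-4}\ge c\,\frac{mCH^2}N .\qquad\square$$

### D.2 Part (ii)

The states are $0,1,\dots,m$, with $\nu(i)=\tau/(4N)$ for $i\ge1$ and the remaining mass at $0$. Whatever the action, the state is redrawn from $\nu$ with probability $1/\tau$ and otherwise stays unchanged. The logging policy is uniform on the actions $\{0,1\}$. Thus $C=2$ and $\beta_k\le(1-1/\tau)^k\le e^{-k/\tau}$. The reward is $1-\gamma$ for action $\theta_i$ in state $i\ge1$, and zero otherwise.

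A state $i\ge1$ is visited with probability at most $\nu(i)(1+N/\tau)\le1/2$. If it is not visited, the returned policy chooses the wrong action there with probability $1/2$ at each time, on average over $\theta_i$. Since $\nu$ is invariant under every policy,
$$\mathbb E[\nu\ell^\pi]\ge\sum_{i=1}^m\frac{\nu(i)}4=\frac{m\tau}{16N}.\qquad\square$$

## References

[1] A. Antos, R. Munos, and Cs. Szepesvári. Fitted Q-iteration in continuous action-space MDPs. In *NIPS-20*, 2007.

[2] A. Antos, Cs. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71:89–129, 2008.

[3] M. Haußmann, M. M. Çelikok, and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

[4] A. Lazaric, M. Ghavamzadeh, and R. Munos. Finite-sample analysis of least-squares policy iteration. *Journal of Machine Learning Research*, 13:3041–3074, 2012.

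[5] Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? In *ICML*, 2021.

[6] Y. Yan, G. Li, Y. Chen, and J. Fan. The efficacy of pessimism in asynchronous Q-learning. *IEEE Transactions on Information Theory*, 69, 2023.

[7] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *COLT*, 2018.

[8] I. Ziemann and S. Tu. Learning with little mixing. In *NeurIPS*, 2022.

[9] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

[10] T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*, 2020.

[11] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28:1–47, 1975.

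[12] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics*, 118:31–59, 1988.

[13] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *The Annals of Probability*, 43(5):2332–2373, 2015.

[14] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In *NeurIPS*, 2021.

[15] W. Maass. On-line learning with an oblivious environment and the power of randomization. In *COLT*, 1991.

[16] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22(1):94–116, 1994.
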